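\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{booktabs}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\OA}{\mathit{OA}}
\newcommand{\NA}{\mathit{NA}}
\newcommand{\JA}{\mathit{JA}}

\title{On the Extent of Sisterhood in the Gale-Shapley Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sisterhood theorem of Gonczarowski and Friedgut \cite{GF} (see also \cite{AK}) says that if only women lie to the men-proposing Gale-Shapley algorithm, and no liar is worse-off, then no woman is worse-off and no man is better-off.

We prove a bound that needs neither assumption on the liars. In a monogamous market, let any set of women and men lie, and let $k$ of the liars be worse-off. Every woman outside these $k$ still does at least as well as in an explicit run in which all women are truthful, at most $k$ men are absent, and the remaining lying men go straight to their new wives. No man present in that run does better than he does there. When only women lie and $k=0$, this is the sisterhood theorem.

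We prove a corresponding bound for many-to-many matching with contracts, assuming consistent choices, at most one contract signed per couple, substitutability for the men and unilateral substitutability for the women. The last condition is sharp: any woman who violates it can, in some market, profit from a lie that harms an innocent woman. Finally, for the cumulative offer algorithm, suppose that only women lie and that no liar ends up with a contract she rejected in the truthful run. Then observable substitutability across doctors suffices to protect the innocent women, and within this class, observable substitutability is exactly what guarantees that no man gains.
\end{abstract}

\section{Background}

\subsection{The Gale-Shapley Algorithm}

We use the vocabulary of \cite{GF}. Until Section \ref{generalizations}, there are a finite set $W$ of women and a set $M$ of equally many men, and every person strictly ranks all members of the opposite sex.

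\begin{defn}
A matching is a bijection between $W$ and $M$. A woman and a man block a matching if each prefers the other to her or his spouse. A matching is stable if no couple blocks it.
\end{defn}

\begin{thm}[\cite{GS}]
The following procedure, whose rounds are called nights, ends with a stable matching. Every night, each man serenades his favorite among the women who have not rejected him so far, and each woman rejects all of her serenaders but her favorite. Once a night passes with no rejection, the couples of that night are matched.
\end{thm}

We will also run this procedure with some men absent. Some women then stay single, which they regard as worse than any marriage.

\subsection{Previous Results}

Dubins and Freedman \cite{DF} showed that if everyone else is truthful, the members of a nonempty set of men cannot all obtain strictly better spouses by lying. Women can gain by lying, and the effect on the rest of the market is described by the sisterhood theorem.

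\begin{thm}[\cite{GF}, \cite{AK}]\label{sisterhood}
Suppose that all liars are women, and that none of them gets a worse spouse than under truth-telling. Then no woman gets a worse spouse, and no man gets a better one.
\end{thm}

Gonczarowski and Friedgut \cite{GF} extend this to polygamous markets given by rankings, quotas and blacklists, where a woman compares two sets of spouses position by position. Ashlagi and Klijn \cite{AK} show that the direct analogue for colleges, with preferences over sets of students, is false. Related properties have since been used to characterize the algorithm \cite{AD}, and have been proved for a woman who lowers her own standing in the men's rankings \cite{Bailey}.

Less is known when men lie too. A conspiracy in which everyone gains strictly contains no men, and is therefore covered by Theorem \ref{sisterhood} (see \cite{Mandal}, and compare \cite{DGS}). A man who is content to keep his wife, however, can help other men at the women's expense \cite{Huang}. He can also help women, and he hurts none of them if he lies alone, keeps his wife, and merely promotes other women above her \cite{HUV1}. Joint lies by a man and a woman are studied in \cite{HUV2}.

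Theorem \ref{monogamous} below bounds the effect of an arbitrary lie by an arbitrary set of people. Section \ref{generalizations} carries the bound over to matching with contracts, and determines how far the assumptions on the women's preferences can be relaxed. The substitutability conditions that appear there are due to Hatfield and Kojima \cite{HKoj} and to Hatfield, Kominers and Westkamp \cite{HKW}, who introduced them to study stability and the incentives of the proposing side. We know of no earlier work that relates them to sisterhood.

\section{Monogamous Matchings}

\subsection{The Theorem}

Let some people, of either sex, declare false rankings. We call them liars, and call everyone else innocent. Denote by $\OA$ the run of the algorithm on the true rankings and by $\NA$ its run on the declared ones. Their outcomes are the original matching $O$ and the new matching $N$. Unless we say otherwise, all comparisons are made according to the true rankings. A person $p$ is better-off if $p$ prefers $N(p)$ to $O(p)$, and worse-off if $p$ prefers $O(p)$ to $N(p)$.

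\begin{defn}
A loser is a liar who is worse-off. Let $D$ be the set of men $m$ such that $m$ or $N(m)$ is a loser. The reference run $\JA$ is the run of the algorithm in which:
\begin{enumerate}
\item The men of $D$ are absent.
\item Each lying man $m\notin D$ moves $N(m)$ to the top of his true ranking.
\item All other men, and all women, are truthful.
\end{enumerate}
Its outcome is denoted by $J$.
\end{defn}

Note that $|D|$ is at most the number of losers.

\begin{thm}\label{monogamous}
For every set of liars and all rankings that they declare:
\begin{enumerate}[(a)]
\item No woman prefers $J$ to $O$, and no woman other than a loser prefers $J$ to $N$.
\item No man outside $D$ prefers $O$ or $N$ to $J$.
\item Every lying man $m\notin D$ has $J(m)=N(m)$.
\end{enumerate}
\end{thm}

\subsection{Two Special Cases}

If no man lies, then everyone who takes part in $\JA$ is truthful. So $k$ women whose lies backfire can hurt their sisters no more than the departure of $k$ men would:

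\begin{cor}
Suppose that only women lie and that $k$ of the liars are worse-off. Remove the $k$ new husbands of these liars, and run the algorithm on the true rankings. Every other woman likes $N$ at least as much as the result, and every remaining man likes the result at least as much as $N$.
\end{cor}

Theorem \ref{sisterhood} is the case $k=0$. If instead we admit lying men but no losers, we find that men have no use for female accomplices, although women do have use for male ones \cite{HUV1}.

\begin{cor}\label{no-losers}
\leavevmode
\begin{enumerate}[(a)]
\item If no liar is worse-off, then the lying men can obtain the same wives while all women are truthful. They can do so by a lie whose outcome is at least as good as both $O$ and $N$ for every man, and at least as bad as both for every woman.
\item The conclusion of Theorem \ref{sisterhood} holds for every conspiracy of women and men that has no losers if and only if $O$ is Pareto-optimal for the men.
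\end{enumerate}
\end{cor}

\begin{proof}
Part (a) is Theorem \ref{monogamous} with $D=\emptyset$. If $O$ is Pareto-optimal for the men, then part (a) forces $J=O$, and the conclusion of Theorem \ref{sisterhood} follows. Otherwise, some matching $K\ne O$ is at least as good as $O$ for every man. If each man $m$ declares $K(m)$ as his first choice, then $N=K$, there are no losers, and some man is better-off.
\end{proof}

\subsection{When Innocent Women Are Harmed}

Before the proof, let us see that $J$ cannot be replaced by $O$ once either assumption of Theorem \ref{sisterhood} is dropped. We use a market of a kind that goes back to Roth \cite{Roth}.

\begin{center}
\begin{tabular}{cc@{\qquad}cc}
\toprule
Man & Ranking & Woman & Ranking \\
\midrule
$m_1$ & $w_1,w_2,w_3$ & $w_1$ & $m_2,m_3,m_1$ \\
$m_2$ & $w_2,w_1,w_3$ & $w_2$ & $m_1,m_2,m_3$ \\
$m_3$ & $w_1,w_3,w_2$ & $w_3$ & any \\
\bottomrule
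\end{tabular}
\end{center}

The serenaders in $\OA$ are:

\begin{center}
\begin{tabular}{cccc}
\toprule
Night & $w_1$ & $w_2$ & $w_3$ \\
\midrule
1 & $m_1,m_3$ & $m_2$ & \\
2 & $m_3$ & $m_1,m_2$ & \\
3 & $m_2,m_3$ & $m_1$ & \\
4 & $m_2$ & $m_1$ & $m_3$ \\
\bottomrule
\end{tabular}
\end{center}

Suppose that $m_3$ alone lies, declaring $w_3$ first. Then $N(w_i)=m_i$ for all $i$. There is no loser, yet $w_1$ and $w_2$ are worse-off. Here $J=N$, so the bounds on $N$ hold with equality for everyone.

Suppose instead that $w_1$ alone lies, declaring $m_1$ first. The same matching $N$ results. Now $w_1$ is a loser and $D=\{m_1\}$. With $m_1$ absent, the algorithm stops on the first night and gives $J(w_2)=m_2$. The innocent $w_2$ thus suffers exactly the harm that the theorem allows.

\subsection{A General Proof}

The proof considers the earliest rejection of a certain kind, as do the arguments of \cite{GS} and, in effect, \cite{GF}. Here we compare one run with two matchings at once.

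\begin{defn}
A man $b\notin D$ is an admirer of a woman $w$ if he likes her at least as much as both $O(b)$ and $N(b)$ and, in case he is a liar, $w=N(b)$.
\end{defn}

\begin{lemma}\label{serenader-admires}
If $b$ serenades $w$ on some night of $\JA$, and neither $O(b)$ nor $N(b)$ has rejected him on an earlier night, then $b$ is an admirer of $w$.
\end{lemma}

\begin{proof}
If $b$ is innocent, then $w$ is his favorite in a set of women that includes $O(b)$ and $N(b)$. If $b$ is a liar, then he is still with his declared first choice, so $w=N(b)$. Since $b\notin D$, he is not a loser, and he likes her at least as much as $O(b)$.
\end{proof}

\begin{lemma}\label{admirer-not-preferred}
Let $b$ be an admirer of $w$. Then $w$ does not prefer $b$ to $O(w)$. If she is not a loser, then she does not prefer $b$ to $N(w)$ either.
\end{lemma}

\begin{proof}
If $w$ prefers $b$ to $O(w)$, then $w\ne O(b)$, so $b$ prefers $w$ to $O(b)$. This contradicts the stability of $O$.

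If $w$ is a liar but not a loser, then she likes $N(w)$ at least as much as $O(w)$, and the second claim follows from the first. Suppose that $w$ is innocent and prefers $b$ to $N(w)$. Then $w\ne N(b)$, so $b$ is innocent and prefers $w$ to $N(b)$. As both are innocent, they block $N$ under the declared rankings, which is impossible.
\end{proof}

\begin{lemma}\label{never-rejected}
During $\JA$, no man $m$ is rejected by $O(m)$ or by $N(m)$.
\end{lemma}

\begin{proof}
Consider the first night on which such a rejection occurs, and say that $w$ rejects $m$ and keeps $b$. Since $w$ is truthful in $\JA$, she prefers $b$ to $m$. By Lemma \ref{serenader-admires}, $b$ is an admirer of $w$. Either $m=O(w)$, or $m=N(w)$, and in the second case $w$ is not a loser because $m\notin D$. Both cases contradict Lemma \ref{admirer-not-preferred}.
\end{proof}

We can now prove Theorem \ref{monogamous}. By Lemma \ref{never-rejected}, every man $m\notin D$ is matched in $J$, and by Lemma \ref{serenader-admires}, applied to the last night, he is an admirer of $J(m)$. This gives (b) and (c). Part (a) follows from Lemma \ref{admirer-not-preferred} for the women who are matched in $J$, and is trivial for the others.
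\qed

\medskip
The only property of $N$ that we used is that no two innocent people block it. The theorem therefore holds for any matching that is stable under the declared rankings, and also for liars who adapt their behavior from night to night.

\section{Generalizations}\label{generalizations}

\subsection{Polygamous Matchings with Contracts}\label{contracts}

We now let people have several spouses, and let a couple be matched on different terms, as in \cite{HM}. The sets $W$ and $M$ may differ in size. There is a finite set $X$ of contracts, and each contract $x$ belongs to one woman $w(x)$ and one man $m(x)$. For $Y\subseteq X$, let $Y(p)$ be the set of contracts in $Y$ that belong to the person $p$.

\begin{defn}
A choice function for $p$ assigns to each $Y\subseteq X$ a set $C_p(Y)\subseteq Y(p)$, which depends only on $Y(p)$ and has at most one contract with each partner. We always require it to be consistent:
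\[
C_p(Y)\subseteq Z\subseteq Y \quad\Longrightarrow\quad C_p(Z)=C_p(Y).
\]
\end{defn}

Choosing the best available set according to a strict order of preference is always consistent; see \cite{AS} for the role of this condition. A monogamous person has a list of acceptable contracts, and chooses the first available one.

\begin{defn}
A choice function $C_p$ is substitutable if
\[
x\in C_p(Y) \text{ and } x\in Z\subseteq Y \quad\Longrightarrow\quad x\in C_p(Z).
\]
The choice function of a woman $w$ is unilaterally substitutable if this implication holds whenever $x$ is the only contract of $m(x)$ in $Z(w)$.\footnote{The definition in \cite{HKoj} has $Y$ exceed $Z$ by one contract. The two forms are equivalent: first delete from $Y$ the other contracts of $m(x)$, which by consistency does not affect the choice, and then delete the rest of $Y\setminus Z$ one contract at a time.}
\end{defn}

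\emph{Throughout Section \ref{generalizations}, the men's choice functions, true and declared, are substitutable. A lying woman may declare any choice function.} The symbol $C_p$ denotes the true choice function of $p$.

On each night of the algorithm, if $R$ is the set of contracts rejected so far, each man $m$ offers $C_m(X\setminus R)$. If $S$ is the set of that night's offers, each woman $w$ rejects $S(w)\setminus C_w(S)$. When nothing is rejected, the algorithm stops with outcome $S$. As before, $\OA$ is the truthful run, $\NA$ is the run with the declared choice functions, and their outcomes are $O$ and $N$.

For a run with outcome $K$, let $A_K$ be the set of contracts ever offered and $R_K$ the set of contracts rejected. By substitutability, a man repeats an offer until it is rejected, so $K=A_K\setminus R_K$. We compare outcomes in the manner of Blair \cite{Blair}.

\begin{defn}
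We write $Y\succeq_p Z$ if $C_p(Y\cup Z)=Y(p)$.
\end{defn}

If $C_p$ comes from an order of preference, then $Y\succeq_p Z$ says that $p$ likes $Y(p)$ at least as much as any selection from $Y(p)\cup Z(p)$. The term ``rejecter'' in the next definition is from \cite{GF}.

\begin{defn}
A woman $w$ is a rejecter if $N(w)\cap R_O\neq\emptyset$. Let $T$ be the set of contracts in $N\cap R_O$ that belong to lying women. The reference run $\JA$, with outcome $J$, is now the run in which:
\begin{enumerate}
\item Each lying man $m$ uses the choice function $Y\mapsto Y\cap N(m)\cap A_O$.
\item Each innocent man is truthful.
\item Each woman is truthful, except that she never rejects a contract of $T$. That is, $w$ rejects $S(w)\setminus(C_w(S)\cup T)$.
\end{enumerate}
\end{defn}

\begin{thm}\label{polygamous}
Suppose that the women's true choice functions are unilaterally substitutable. Then for every set of liars and every lie,
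\[
A_J\subseteq A_O\cap A_N \qquad\text{and}\qquad R_J\subseteq R_O\cap R_N .
\]
Furthermore:
\begin{enumerate}[(a)]
\item $O\succeq_w J$ for every woman $w$, and $N\succeq_w J$ for every innocent woman $w$.
\item $J\succeq_m O$ and $J\succeq_m N$ for every innocent man $m$.
\item $J(m)=N(m)\cap A_O$ for every lying man $m$.
\end{enumerate}
\end{thm}

We need one lemma about each sex. The second is a form of the observation in \cite{HKoj} that unilateral substitutability rules out renegotiation.

\begin{lemma}\label{man-lemma}
Let $K\in\{O,N\}$, and let $m$ be truthful in the run that yields $K$. If $R\subseteq R_K$, then $C_m(X\setminus R)\subseteq A_K$.
\end{lemma}

\begin{proof}
Let $x\in C_m(X\setminus R)$. If $x\in R_K$, then $x\in A_K$. Otherwise $x\in X\setminus R_K\subseteq X\setminus R$, so $x\in C_m(X\setminus R_K)$ by substitutability, and $x$ is offered on the last night.
\end{proof}

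\begin{lemma}\label{woman-lemma}
Let $K\in\{O,N\}$, let $C_w$ be unilaterally substitutable, and let $w$ be truthful in the run that yields $K$. Then:
\begin{enumerate}
\item $C_w(Y)\cap R_K=\emptyset$ for every $Y\supseteq A_K$.
\item $C_w(A_K)=K(w)$.
\item If $S\subseteq A_K$ has at most one contract per couple, then $S(w)\setminus C_w(S)\subseteq R_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $w$ rejected $x$ on a night whose set of offers was $S'$. This set has at most one contract per couple, and $x\in S'\subseteq Y$. Hence $x\in C_w(Y)$ would imply $x\in C_w(S')$, which is false. This proves part 1.

By part 1, $C_w(A_K)\subseteq K\subseteq A_K$, so $C_w(A_K)=C_w(K)$ by consistency. The latter set is $K(w)$, as nothing is rejected on the last night.

For part 3, let $x\in S(w)\setminus R_K$. Then $x\in K(w)=C_w(A_K)$, so $x\in C_w(S)$ by unilateral substitutability.
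\end{proof}

\begin{proof}[Proof of Theorem \ref{polygamous}]
We prove the two inclusions by induction on the nights of $\JA$. Assume that the set $R$ of contracts rejected before some night lies in $R_O\cap R_N$, and let $S$ be the set of that night's offers. The offers of an innocent man lie in $A_O\cap A_N$ by Lemma \ref{man-lemma}. Those of a lying man lie in $N\cap A_O$ by definition. Thus $S\subseteq A_O\cap A_N$, and $S$ has at most one contract per couple.

Let $w$ reject $x$ on this night, so that $x\in S(w)\setminus C_w(S)$ and $x\notin T$. Part 3 of Lemma \ref{woman-lemma} gives $x\in R_O$, and if $w$ is innocent it also gives $x\in R_N$. If $w$ is a liar, then $x\in R_O\setminus T$ implies $x\notin N$, so again $x\in A_N\setminus N=R_N$. This completes the induction.

Now let $K\in\{O,N\}$. If $w$ is truthful in the run that yields $K$, then
\[
C_w(A_K)=K(w)\subseteq K\cup J\subseteq A_K,
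\]
and consistency gives (a). Since $R_J\subseteq R_K$, the set $K$ is disjoint from $R_J$. For an innocent man $m$ we therefore have
\[
C_m(X\setminus R_J)=J(m)\subseteq J\cup K\subseteq X\setminus R_J,
\]
and consistency gives (b). Part (c) holds because $N$ is disjoint from $R_J$.
\end{proof}

\begin{cor}\label{women-only}
In the setting of Theorem \ref{polygamous}, suppose that only women lie. Then $O\succeq_m N$ for every man $m$ if and only if no liar is a rejecter. In that case, $N\succeq_w O$ for every innocent woman $w$.
\end{cor}

\begin{proof}
If no liar is a rejecter, then $\JA$ is $\OA$, and Theorem \ref{polygamous} gives both conclusions. Conversely, let $x\in N\cap R_O$ and $m=m(x)$. When $m$ offered $x$ in $\OA$, no contract of $O\cup\{x\}$ had been rejected, so $x\in C_m(O\cup\{x\})$ by substitutability. But $O\succeq_m N$ and consistency would give $C_m(O\cup\{x\})=O(m)$, which does not contain $x$.
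\end{proof}

Corollary \ref{women-only} contains the polygamous theorem of \cite{GF}. Rankings, quotas and blacklists define substitutable choice functions, and, as observed in \cite{GF}, a woman who does at least as well position by position is not a rejecter. The conclusion here is also stronger: the new spouses of an innocent woman are her top choices among her old and new spouses together.

To extend Corollary \ref{no-losers}(a), we use the following lemma.

\begin{lemma}\label{gainers}
\leavevmode
\begin{enumerate}
\item If $C_w$ is unilaterally substitutable and $N\succeq_w O$, then $w$ is not a rejecter, and $C_w(A_O\cup N)=N(w)$.
\item If $N\succeq_m O$ for a man $m$, then $N(m)\subseteq A_O$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{woman-lemma}, the set $C_w(A_O\cup N)$ is disjoint from $R_O$, so it lies in $O\cup N$. By consistency it equals $C_w(O\cup N)=N(w)$. This proves part 1.

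For part 2, let $x\in N(m)\setminus R_O$. Since $x\in C_m(O\cup N)$, substitutability gives $x\in C_m(O\cup\{x\})$. Also $C_m(X\setminus R_O)=O(m)\subseteq O\cup\{x\}\subseteq X\setminus R_O$, so $C_m(O\cup\{x\})=O(m)$. Hence $x\in O$.
\end{proof}

\begin{cor}\label{poly-no-losers}
In the setting of Theorem \ref{polygamous}, suppose that $N\succeq_p O$ for every liar $p$. Then all women are truthful in $\JA$, and $J(m)=N(m)$ for every lying man $m$. Moreover, parts (a) and (b) of the theorem hold for all women and all men, liars included.
\end{cor}

\begin{proof}
By Lemma \ref{gainers} and Theorem \ref{polygamous}(c), we have $T=\emptyset$, and $J(m)=N(m)$ for every lying man $m$. For such a man, $J\succeq_m O$ is then the hypothesis, and $J\succeq_m N$ follows from it by consistency. For a lying woman $w$, we have $C_w(A_O\cup N)=N(w)$ and $J\subseteq A_O$, so $N\succeq_w J$ by consistency.
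\end{proof}

It is shown in \cite{GF} that a lie covered by their theorem does not change the number of anyone's spouses. This fact has a quantitative form for arbitrary lies. Call $C_p$ size monotone if $|C_p(Z)|\le|C_p(Y)|$ whenever $Z\subseteq Y$. This is the law of aggregate demand of \cite{HM}, and choice by a ranking and a quota satisfies it.

\begin{cor}
In the setting of Theorem \ref{polygamous}, suppose that all true choice functions are size monotone. Then
\[
\sum_{w\text{ innocent}}\max\bigl\{|O(w)|-|N(w)|,\,0\bigr\}
\;\le\; |T|+\sum_{m\text{ lying}}\bigl(|O(m)|-|N(m)\cap A_O|\bigr).
\]
If in addition $N\succeq_p O$ for every liar $p$, then $|N(p)|=|O(p)|$ for every person $p$.
\end{cor}

\begin{proof}
By size monotonicity, $Y\succeq_p Z$ implies $|Y(p)|\ge|C_p(Z)|$. Write $s$ for the sum on the left and $d$ for the sum on the right. Parts (b) and (c) of the theorem, summed over the men, give $|J|\ge|O|-d$. Every woman has $J(w)\subseteq C_w(J)\cup T(w)$. So by part (a), a lying woman has $|J(w)|\le|O(w)|+|T(w)|$, and an innocent woman has $|J(w)|\le\min\{|O(w)|,|N(w)|\}$. Summing gives $|J|\le|O|+|T|-s$, and hence $s\le|T|+d$.

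Under the additional hypothesis, let $K\in\{O,N\}$. Corollary \ref{poly-no-losers} gives $|J(m)|\ge|K(m)|$ for all men and $|J(w)|\le|K(w)|$ for all women. Summing over each sex shows that all of these are equalities.
\end{proof}

\subsection{Unilateral Substitutability Is Necessary}

By Corollary \ref{women-only} and Lemma \ref{gainers}, sisterhood holds among unilaterally substitutable women: if only women lie and every liar $w$ has $N\succeq_w O$, then so does every woman. No further choice function can be added to this class. (The same class is maximal for a different property, namely that the cumulative offer process yields a man-optimal stable outcome \cite{Chen}.)

\begin{thm}\label{necessity}
Let $w$ be a woman whose choice function is not unilaterally substitutable. Then there is a market consisting of $w$, one monogamous woman $v$ and monogamous men, in which $w$ alone can lie so that $N\succeq_w O$ and $N(w)\ne O(w)$, while $v$ is worse-off and some man is better-off.
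\end{thm}

\begin{proof}
There are sets $Z\subseteq Y$ of contracts of $w$, and a contract $x\in Z$ that is the only contract of $m_0=m(x)$ in $Z$, such that $x$ lies in $Q=C_w(Y)$ but not in $P=C_w(Z)$. In particular, $m_0$ has no contract in $P$.

Give every man $m$ a new contract $e_m$ with $v$, and let $e_{m_0}$ be the only contract acceptable to $v$. The men's lists are as follows:
\begin{itemize}
\item The man $m_0$ lists $x$ and then $e_{m_0}$.
\item A man with a contract in $P$ lists it first. If he has a different contract in $Q$, he lists that one second.
\item Any other man $m$ with a contract in $Q$ lists $e_m$ and then that contract.
\item All remaining lists are empty.
\end{itemize}

On the first night of $\OA$, the offers to $w$ are $P\cup\{x\}$. By consistency she chooses $P$ and rejects $x$. Thus $m_0$ ends up with $v$, and $O(w)\subseteq Y\setminus\{x\}$.

Now let $w$ declare the choice function $S\mapsto S\cap Q$. Every man with a contract in $Q$ reaches that contract and keeps it, so $N(w)=Q$. This set contains $x$, so it differs from $O(w)$, and $C_w(N\cup O)=Q$ by consistency. The man $m_0$ now gets his first choice, and $v$ is left single.
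\end{proof}

\subsection{Renegotiation}

The woman who causes the harm in Theorem \ref{necessity} is the liar. We now show that much less need be asked of the innocent women, when only women lie. For women who are not unilaterally substitutable, the usual algorithm is the cumulative offer process \cite{HM,HKoj}, which lets a woman return to terms that she has rejected. We use the following polygamous version; an extension of this kind appears in \cite{BH}.

The men act as before. Let $A$ be the set of all contracts offered up to and including the current night. A woman $w$ \emph{holds} a man if he has a contract in $C_w(A)$, and she rejects the current offers of the men whom she does not hold. When nothing is rejected, the algorithm stops with outcome $\bigcup_w C_w(A)$. In this subsection, $\OA$, $\NA$ and the associated notation, including the term ``rejecter'', refer to this algorithm. Note that an outcome may now contain contracts that were rejected during its run.

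\begin{defn}[\cite{HKW}]
A history for $w$ is a sequence $x_1,\dots,x_k$ of distinct contracts of hers such that, for each $i$, the man $m(x_i)$ has no contract in $C_w(Y_{i-1})$. Here $Y_i=\{x_1,\dots,x_i\}$. We say that:
\begin{enumerate}
\item $w$ never recalls men if, for every history, each man other than $m(x_k)$ who has a contract in $C_w(Y_k)$ also has one in $C_w(Y_{k-1})$.
\item $w$ never recalls contracts if $C_w(Y_k)\subseteq C_w(Y_{k-1})\cup\{x_k\}$ for every history.
\end{enumerate}
\end{defn}

In \cite{HKW}, these conditions are called observable substitutability across doctors and observable substitutability, respectively. The second clearly implies the first. It is shown there that, for monogamous men, the first is exactly what guarantees a stable outcome. The next lemma places unilateral substitutability relative to them, and shows that a liar of that kind who has $N\succeq_w O$ meets the hypothesis of Theorem \ref{renegotiation} below.

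\begin{lemma}
If $C_w$ is unilaterally substitutable, then $w$ never recalls contracts. If in addition $N\succeq_w O$, then she is not a rejecter.
\end{lemma}

\begin{proof}
Take a shortest history for which some $x\in C_w(Y_k)$ lies outside $C_w(Y_{k-1})\cup\{x_k\}$. Let $j<k$ be the first index with $x\in Y_j\setminus C_w(Y_j)$. The set $Z=C_w(Y_{j-1})\cup\{x_j\}$ contains $x$ and has at most one contract per man. By the minimality of $k$ it contains $C_w(Y_j)$, so $C_w(Z)=C_w(Y_j)$ does not contain $x$. As $Z\subseteq Y_k$, this contradicts unilateral substitutability.

For the second claim, we check by induction on the nights of $\OA$ that $w$ behaves as in Section \ref{contracts}. If she has done so before some night, then the proof of part 1 of Lemma \ref{woman-lemma} shows that $C_w(A)$ contains no contract rejected earlier. It therefore lies in the set $S$ of current offers and equals $C_w(S)$, so she rejects exactly $S(w)\setminus C_w(S)$. The proofs of Lemma \ref{woman-lemma} (for $K=O$) and of part 1 of Lemma \ref{gainers}, restricted to her contracts, now apply unchanged.
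\end{proof}

The three classes are distinct, as standard examples show \cite{HKoj,HKom}. Let $x,x'$ belong to one man and $z,z'$ to another. A woman whose acceptable sets are $\{x,z\},\{z'\},\{x\},\{z\}$, in this order, never recalls contracts but is not unilaterally substitutable. If $\{x'\}$ is inserted in second place, she still never recalls men, but she recalls $x$ at the end of the history $x,z',x',z$.

\begin{thm}\label{renegotiation}
In the algorithm with renegotiation, suppose that only women lie and that no liar is a rejecter.
\begin{enumerate}[(a)]
\item If, under the true choice functions, the women never recall men, then $N\succeq_w O$ for every innocent woman $w$.
\item If, under the true choice functions, the women never recall contracts, then also $O\succeq_m N$ for every man $m$.
\end{enumerate}
The condition in (b) is sharp in the following sense:
\begin{enumerate}[(a)]
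\setcounter{enumi}{2}
\item Let $w$ be any woman who never recalls men but does recall contracts. Then there is a market consisting of $w$, one substitutable woman $\ell$ and monogamous men, in which $\ell$ alone can lie so that $N\succeq_\ell O$, she is not a rejecter, and some man is better-off.
\end{enumerate}
\end{thm}

Lemma \ref{woman-lemma} is no longer available. Instead, we will exhibit $\OA$ as an unfinished execution, and $\NA$ as a finished execution, of one and the same process.

\begin{defn}
Fix a set $L$ of women such that the women outside $L$ never recall men, and a set $F\subseteq X$. A state is a pair $(A,R)$ with $R\subseteq A\subseteq X$. The contracts of $A\setminus R$ are called pending. There are two kinds of moves:
\begin{enumerate}
\item Offering $x$ adds it to $A$. This is allowed if $x\notin A$ and $x\in C_{m(x)}(X\setminus R)$.
\item Rejecting a pending $x$ adds it to $R$. If $w(x)\notin L$, this is allowed when $w(x)$ does not hold $m(x)$. If $w(x)\in L$, it is allowed when $x\in F$.
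\end{enumerate}
A schedule is a sequence of allowed moves that starts at $(\emptyset,\emptyset)$. It is complete if no move is allowed at its end.
\end{defn}

\begin{lemma}\label{invariants}
At the end of any schedule:
\begin{enumerate}
\item Every pending contract $x$ lies in $C_{m(x)}(X\setminus R)$. Hence a couple has at most one pending contract, and has none if an offer between them is allowed.
\item The contracts offered to a woman $w\notin L$, in their order, form a history, and every man whom she holds has a pending contract with her.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because $R$ only grows, men are substitutable, and a man chooses at most one contract with each woman.

We prove part 2 by induction on the schedule. When $x$ is offered to $w$, the man $m(x)$ has no pending contract with her, by part 1. So she does not hold him, and the extended sequence is a history. As she never recalls men, any man whom she holds afterwards is either $m(x)$ or was held before, and in both cases he has a pending contract with her. A rejection by $w$ does not change $C_w(A)$, and concerns only a man whom she does not hold.
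\end{proof}

The next lemma is a statement of order independence. Such statements are known for cumulative offer processes \cite{HiK,HKW,BKS}, and the exchange argument is the one behind the least action principle for abelian networks \cite{BL}.

\begin{lemma}\label{least-action}
For fixed $L$ and $F$, every move of a schedule $\sigma$ occurs in every complete schedule $\tau$.
\end{lemma}

\begin{proof}
We first show that if two different moves are allowed at the end of a schedule, then each remains allowed after the other. An allowed offer is unaffected by other offers, and survives a rejection by substitutability. An allowed rejection of $x$ can be affected only if $w(x)\notin L$ and the other move offers her a contract $y$. In that case $m(y)\ne m(x)$, by part 1 of Lemma \ref{invariants}. Her offers form a history and she never recalls men, so she still does not hold $m(x)$.

We now show, by induction on the length of $\sigma$, that $\tau$ can be reordered into a schedule that begins with $\sigma$. A state depends only on the set of moves made, so reordering preserves completeness. Let $\sigma$ consist of $\sigma'$ followed by the move $a$, and assume that $\tau$ begins with $\sigma'$. The move $a$ stays allowed along the rest of $\tau$ until it is made, and since $\tau$ is complete, it is made. If it does not come directly after $\sigma'$, let $b$ be the move preceding it. Both $a$ and $b$ are allowed just before $b$, so they may be exchanged. Repeating this brings $a$ directly after $\sigma'$.
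\end{proof}

\begin{proof}[Proof of Theorem \ref{renegotiation}(a)]
Let $L$ be the set of liars, and let $F=R_O\cup R_N$. Listing, night by night, the new offers and then the rejections turns both $\OA$ and $\NA$ into schedules. We claim that $\NA$ is complete.

No further offer is allowed at its end. By Lemma \ref{invariants}, the pending contracts are the offers of the last night, so no rejection by an innocent woman is allowed. It remains to show that a pending contract $y$ of a liar is not in $R_O$.

Let $m=m(y)$. The liar did not reject $y$ on the last night, so $N$ contains a contract $x$ between her and $m$. She is not a rejecter, so $x\notin R_O$, and if $x=y$ we are done. Otherwise, $x$ was offered in $\NA$, where $y$ is never rejected, so $x\in C_m(\{x,y\})$ by substitutability. Had $y$ been offered in $\OA$, where $x$ is never rejected, we would likewise have $y\in C_m(\{x,y\})$. Since $m$ chooses at most one contract with each woman, it follows that $y\notin A_O$. This proves the claim.

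Lemma \ref{least-action} now gives $A_O\subseteq A_N$ and $R_O\subseteq R_N$. For an innocent woman $w$ we have $C_w(A_N)=N(w)\subseteq N\cup O\subseteq A_N$, so $N\succeq_w O$ by consistency.
\end{proof}

\begin{proof}[Proof of Theorem \ref{renegotiation}(b)]
A contract rejected by a truthful woman $w$ lies outside $C_w(A)$ at that moment. Her offers form a history and she never recalls contracts, so it stays outside. Hence $N(w)\cap R_N=\emptyset$ for every innocent $w$. Since $R_O\subseteq R_N$ and no liar is a rejecter, we get $N\cap R_O=\emptyset$.

Viewing $\OA$ as a schedule with $L=\emptyset$, we see in the same way that all contracts of $O$ are pending at its end. Conversely, a couple with a pending contract has a contract in $O$, and by Lemma \ref{invariants} the two coincide. So $O$ is the set of the last night's offers. For every man $m$ we therefore have $C_m(X\setminus R_O)=O(m)\subseteq O\cup N\subseteq X\setminus R_O$, and $O\succeq_m N$ by consistency.
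\end{proof}

\begin{proof}[Proof of Theorem \ref{renegotiation}(c)]
Take a shortest history $x_1,\dots,x_k$ for $w$ such that some $x\in C_w(Y_k)$ lies outside $C_w(Y_{k-1})\cup\{x_k\}$, and put $m^*=m(x_k)$. Add a contract $e$ between $\ell$ and $m^*$, and two contracts $f,g$ between $\ell$ and a new man, who lists $f$ and then $g$. Every other man lists his contracts from the history in their order there, except that $m^*$ inserts $e$ just before $x_k$. Let $C_\ell(Y)=\{g\}$ if $g\in Y$, and $C_\ell(Y)=Y\cap\{e,f\}$ otherwise. Her lie is $Y\mapsto Y\cap\{g\}$. Both are substitutable choice functions.

Each of the two runs is a complete schedule for its own profile of choice functions, with $L=\emptyset$. By Lemma \ref{least-action}, we may compute its set of offers from any complete schedule for that profile.

For the true profile, first offer $f$. Then, for $i=1,\dots,k-1$, reject the pending contract of $m(x_i)$, if there is one, and offer $x_i$. These moves are allowed by the definition of a history. Finally, reject the pending contracts of $w$ with the men whom she does not hold, among whom is $m^*$, and offer $e$. This schedule is complete, so $O=C_w(Y_{k-1})\cup\{e,f\}$.

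For the declared profile, make the same moves. Then reject $e$ and $f$, offer $g$ and $x_k$, and again reject the pending contracts of $w$ with the men whom she does not hold. This schedule is complete, so $N=C_w(Y_k)\cup\{g\}$. Thus $N\succeq_\ell O$, and $\ell$ is not a rejecter, having rejected nothing in $\OA$.

We claim that $m(x)$, whose new contract is $x\in Y_{k-1}$, is better-off. If $m(x)=m^*$, then his original contract is $e$, which he lists after $x$. Otherwise, since $w$ never recalls men, his original contract is some $y\in C_w(Y_{k-1})$, and $y\ne x$. Write $x=x_j$. If $y$ preceded $x$ in the history, then $y\in Y_{j-1}\setminus C_w(Y_{j-1})$, and by the minimality of $k$ it could not reappear in $C_w(Y_{k-1})$. So he lists $y$ after $x$.
\end{proof}

Renegotiation does not weaken the requirement on the liars. If the woman $w$ of Theorem \ref{necessity} never recalls men, then the proof of that theorem applies to the present algorithm as well. Indeed, after the first night of $\OA$ the man $m_0$ has no pending contract with her, so by Lemma \ref{invariants} she never holds him again.

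\section{Summary and Open Problems}

In monogamous markets, and in markets with contracts where the men are substitutable and the women are unilaterally substitutable, sisterhood is a special case of a bound that holds for arbitrary conspiracies. The harm to innocent women and the benefit to innocent men are limited by a run that departs from truth-telling only on account of lying men and of women whose lies backfire.

For lies by women alone, three different conditions mark the limits of the phenomenon. Unilateral substitutability is the exact condition for a liar's own gain to guarantee that she harms no sister. With renegotiation, the innocent women are protected as long as they never recall men. Within that class, never recalling contracts is the exact condition that keeps the men from gaining.

Theorem \ref{renegotiation} does not allow men to lie. A lying man can change the order in which a woman sees his contracts, and our two runs are then no longer schedules of one process. We do not know whether a different reference run yields an analogue of Theorem \ref{polygamous} when the innocent women are only assumed never to recall contracts. It would also be of interest to know when the bound of Theorem \ref{monogamous} can be attained for all innocent women at once, and how far it typically lies from the worst harm that a conspiracy with $k$ losers can cause.

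\end{document}
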